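# Synthesizing a Noisy Sum using Entanglement and Coset Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice and Bob observe uniform bit strings $X_1^n$ and $X_2^n$ that differ in each position independently with probability $p$. Each sends one classical message to Charles, who must output $X_1^n\oplus X_2^n$ corrupted by IID Bernoulli($q$) noise, up to vanishing total variation. We ask which rates suffice when the parties may share unlimited entanglement. For independent sources ($p=1/2$) and every $q\in(0,1/2)$, we determine the entire rate region and give the minimum sum rate explicitly. It is strictly below what common randomness can achieve. Together with recent results of Salmon, our formula shows that the optimal rate per encoder is exactly the exponent of Delsarte's linear programming bound for binary codes of relative distance $q$. As the number of independent sources grows, the rate per encoder tends to the first McEliece–Rodemich–Rumsey–Welch bound. For correlated sources we give a coset code inner bound and an outer bound. These do not meet, but they show that for every fixed $p\in(0,1/2]$ entanglement saves an unbounded factor as $q\to1/2$. The two-encoder converse rests on an extremal property of fermionic Gaussian states.

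## I. Introduction

Many distributed tasks require one terminal to sample from a distribution that depends on data held elsewhere. In this article we find the exact communication cost of a basic task of this kind when the data and the links are classical but the terminals are entangled.

We work with the network of Atif, Padakandla and Pradhan [1], [2]. Alice and Bob observe IID sources and send messages at rates $R_1$ and $R_2$ to Charles, whose output must have a prescribed joint law with the sources. The example that drives [1] is the noisy sum $Y=X_1\oplus X_2\oplus Q$. For it, coset codes in the manner of Körner and Marton [3] improve on unstructured codes. The scheme still pays for separate encoding, because each encoder contributes its own independent part of the noise $Q$. Can entanglement lower this price, and by exactly how much?

For independent uniform sources we answer both questions. We obtain a single-letter region for any number of encoders (Theorem 1) and evaluate it completely for two (Theorem 2). The optimal rates per encoder turn out to be the classical upper bounds on the rate of a binary code of relative distance $q$:

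| Shared resource | Two encoders | Limit of many encoders |
|---|---|---|
| Common randomness | Elias–Bassalygo, $1-h\big(\frac{1-\sqrt{1-2q}}2\big)$ | Plotkin, $1-2q$ |
| Entanglement | Delsarte's exponent [4] | First MRRW bound [5], $h\big(\frac12-\sqrt{q(1-q)}\big)$ |

The cut-set bound $1-h(q)$ is the Gilbert–Varshamov rate. The second row is the contribution of this article. In particular, Delsarte's exponent, which is defined through a relaxation, is the exact answer to a coding problem. For the correlated sources of [1] we do not determine the region, but we prove an unbounded advantage over all classical codes (Corollary 2).

Channel synthesis goes back to Wyner [6] and Cuff [7]. Multiple access versions with independent inputs and shared randomness were solved in [8], [9]. Our encoders perform Winter's measurement compression [10], which Atif and Pradhan [11] combined with coset codes to simulate a given measurement on a given state. Here the target is classical, and the state and measurements are ours to design. Entanglement is known to shorten simultaneous messages in communication complexity [12], [13] and to raise the capacities of some classical channels [14], [15]. We know of no earlier exact rate region that exhibits such a gain in two-encoder classical channel synthesis.

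The closest work comes from coding theory. Alrabiah and Guruswami [16] bounded the rate of binary codes by the Holevo information of any classical–quantum channel whose pretty good measurement has small enough error; see also [17]. Salmon [18], [19] evaluated Delsarte's exponent and showed that a family of $N$-qubit channels attains it in this way. The value of that channel optimization, and the use of Clifford algebras to attain it, are therefore due to him. These papers do not concern a communication network. We use them only to identify our sum rate with Delsarte's exponent (Corollary 1).

The converse meets two challenges. First, an arbitrary entangled block code must be reduced to one letter. We do this by running the code on inputs held in superposition, which leaves the encoders with additive shares of a single noise bit. Second, the resulting formula ranges over quantum states of unbounded dimension. We prove that fermionic Gaussian states are extremal for every prescribed two-point spectrum (Lemma 2). This removes the Hilbert spaces from the formula, also for unequal rates.

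## II. Preliminaries and Problem Statement

Logarithms are to base 2, $h$ is the binary entropy, and $p*q=p(1-q)+q(1-p)$. Hilbert spaces are finite dimensional. We write $S$ for von Neumann entropy and $D$ for relative entropy, and use their standard properties [20]. Put $s(\xi)=h(\frac{1+\xi}2)$. Then

$$1-s(\xi)=\frac1{\ln2}\sum_{j\ge1}\frac{\xi^{2j}}{2j(2j-1)}=-\frac12\int_0^1\log(1-u^2\xi^2)\frac{du}{u^2}.\tag{1}$$

Hence $s(\xi)$ and $s(\sqrt\xi)$ are concave and decreasing on $[0,1]$. The function $\phi(v)=s(\sqrt{1-v^2})$ has derivative $b/(\ln2\,\sinh b)$ at $v=\operatorname{sech}b$. So it is convex and increasing on $[0,1]$, and $\phi(v)\le v$. Note that $\phi(1-2q)=h(\frac12-\sqrt{q(1-q)})$.

We allow $K\ge2$ encoders. Throughout, $0<p\le\frac12$ and $0<q<\frac12$. The parity $Z$ of $\underline X=(X_1,\dots,X_K)\in\mathbb F_2^K$ is Bernoulli($p$), and $\underline X$ is uniform given $Z$. The target is $Y=Z\oplus Q$, where $Q$ is Bernoulli($q$) and independent of $\underline X$. For $K=2$ and $p<\frac12$ this is Example 1 of [1]. For $p=\frac12$ the sources are independent uniform bits.

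**Definition 1.** A code of length $n$ consists of:

- a state on systems $A_1\cdots A_KC$, independent of the sources;
- for each $k$ and each value of $X_k^n$, a POVM on $A_k$ with outcome $M_k\in\{1,\dots,\Theta_k\}$;
- for each value of $(M_1,\dots,M_K)$, a POVM on $C$ with outcome $Y^n$.

A tuple $(R_1,\dots,R_K)$ of nonnegative rates is *achievable* if, for every $\epsilon>0$ and all large $n$, some code has $\frac1n\log\Theta_k\le R_k+\epsilon$ and produces $(\underline X^n,Y^n)$ within total variation $\epsilon$ of $p_{\underline XY}^n$. A code is *classical* if its only shared resource is common randomness, of any rate. We let $r_K(p,q)$ be the least achievable value of $\frac1K\sum_kR_k$, and $r_K^{\rm c}(p,q)$ the least value for classical codes.

An *observable* will mean a Hermitian unitary. For a state $\rho$ and an observable $T$, set

$$\mathcal E_T(\rho)=\tfrac12(\rho+T\rho T),\qquad\Delta(\rho,T)=S(\mathcal E_T\rho)-S(\rho)=D(\rho\|\mathcal E_T\rho).$$

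**Definition 2.** A *sharing* is a pure state $\psi$ on $A_1\cdots A_K$ with an observable $T_k$ on each $A_k$. Its *bias* is $\beta=\langle\psi|T_1\otimes\cdots\otimes T_K|\psi\rangle$. Its *private entropies* are $H_k=\Delta(\rho_k,T_k)$, where $\rho_k$ is the marginal on $A_k$. We let $\mathcal H_K(q)$ be the closure of the set of vectors $(H_1,\dots,H_K)$ of sharings with $\beta\ge1-2q$.

Measuring $T_k$ gives a sign $(-1)^{N_k}$, and the bit $N_1\oplus\cdots\oplus N_K$ is Bernoulli($\frac{1-\beta}2$). Let $\bar A_k$ denote all systems other than $A_k$, and let $\Pi_k^e=\frac12(I+(-1)^eT_k)$. Each of the vectors $\psi$ and $\Pi_k^e\psi$ has the same nonzero spectrum on $A_k$ as on $\bar A_k$. Therefore

$$H_k=H(N_k|\bar A_k)\in[0,1].\tag{2}$$

Sharings can be mixed. Given sharings $(\psi_v,T_{k,v})$ and a PMF $P(v)$, take the state $\sum_v\sqrt{P(v)}|v\rangle^{\otimes K}\psi_v$ and the observables $\bigoplus_vT_{k,v}$. The bias and the private entropies are then the corresponding averages.

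## III. Distributed Soft Covering using Entangled Noise

### A. Soft Covering and Gaussian Extremality

We need two tools, both proved in Appendix A. The first is a quantum form of the change of measure lemma of [1]; compare [11].

**Lemma 1.** Let $\sum_{e\in\mathbb F_2}|e\rangle\langle e|\otimes\tau_e$ be a state on $NE$. Put $\tau=\tau_0+\tau_1$ and $\tau_{e^n}=\bigotimes_t\tau_{e_t}$. Let $e^n(1),\dots,e^n(L)$ be pairwise independent and uniform on $\mathbb F_2^n$, where $L\ge2^{n(1-H(N|E)+\eta)}$ and $\eta>0$. Then

$$\mathbb E\Big\|\frac{2^n}L\sum_{i=1}^L\tau_{e^n(i)}-\tau^{\otimes n}\Big\|_1\le\delta_n,$$

where $\delta_n\to0$ depends only on $\tau_0,\tau_1$ and $\eta$.

The second tool is the heart of the converse. Write $\rho=\sum_i\lambda_i|i\rangle\langle i|$. In the spirit of the Nussbaum–Szkoła distributions [21], define the *spectral law* of $(\rho,T)$ as the PMF

$$\mu_{\rho,T}=\sum_{i,j:\ \lambda_i+\lambda_j>0}\frac{\lambda_i+\lambda_j}2|T_{ij}|^2\,\delta_{|\xi_{ij}|},\qquad\xi_{ij}=\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}.$$

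For a probability measure $\mu$ on $[0,1]$, put

$$\mathcal F(\mu)=\frac12\int_0^1\log\Big(\int\frac{\mu(d\xi)}{1-u^2\xi^2}\Big)\frac{du}{u^2},\qquad B(\mu)=\int\sqrt{1-\xi^2}\,\mu(d\xi).$$

The inner integral lies between $1$ and $1/(1-u^2)$, so $\mathcal F$ is weakly continuous by dominated convergence. From (1),

$$\mathcal F(\delta_\xi)=1-s(\xi),\qquad\mathcal F\big(y\delta_0+(1-y)\delta_1\big)=s(\sqrt y).\tag{3}$$

Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. The operators $\gamma_j=\sigma_3^{\otimes(j-1)}\otimes\sigma_1\otimes I\otimes\cdots\otimes I$ are anticommuting observables. For a PMF $\mu$ on distinct points $\xi_1,\dots,\xi_N\in[0,1]$, with zero weights allowed, the *Gaussian pair* on $N$ qubits is

$$\rho_G=\bigotimes_{j=1}^N\frac{I+\xi_j\sigma_3}2,\qquad T_\mu=\sum_{j=1}^N\sqrt{\mu(\xi_j)}\,\gamma_j.$$

Since $\gamma_j$ flips only qubit $j$, the spectral law of this pair is $\mu$.

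**Lemma 2.** (a) $\Delta(\rho_G,T_\mu)=\mathcal F(\mu)$.

(b) Every state $\rho$ and observable $T$ satisfy $\Delta(\rho,T)\le\mathcal F(\mu_{\rho,T})$.

### B. Main Results

**Theorem 1.** Let $K\ge2$.

(i) If $(H_1,\dots,H_K)\in\mathcal H_K(q)$ and $R_k\ge h(p*q)-H_k$ for all $k$, then $(R_1,\dots,R_K)$ is achievable. Charles needs only common randomness.

(ii) If $(R_1,\dots,R_K)$ is achievable, then some $(H_1,\dots,H_K)\in\mathcal H_K(q)$ satisfies

$$R_k\ge h(p*q)-(1-2p)h(q)-2pH_k\quad\text{for all }k.$$

For $p=\frac12$ both conditions read $R_k\ge1-H_k$, so they determine the rate region.

To describe the optimum for two encoders, let $\mathbb L$ be one of $\ell\mathbb Z$, $\ell(\mathbb Z+\frac12)$ or $\mathbb R$, where $\ell>0$. Sums over $\mathbb R$ are read as integrals. Define

$$P_{\mathbb L}(a)=\sum_{b\in\mathbb L}\operatorname{sech}(a-b),\qquad\beta_{\mathbb L}=\frac{\sum_{b\in\mathbb L}\operatorname{sech}^2b}{\sum_{b\in\mathbb L}\operatorname{sech}b}.$$

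On both discrete families, $\beta_{\mathbb L}$ is continuous in $\ell$ and tends to $\beta_{\mathbb R}=2/\pi$ as $\ell\to0$. As $\ell\to\infty$ it tends to $1$ on the first family and to $0$ on the second. It therefore takes every value in $(0,1)$.

**Theorem 2.** Let $K=2$ and $p=\frac12$. The rate region is the closure of the set of pairs $(R_1,R_2)$ such that

$$R_1\ge1-\mathcal F(\mu_1),\quad R_2\ge1-\mathcal F(\mu_2),\quad\sum_\xi\sqrt{(1-\xi^2)\mu_1(\xi)\mu_2(\xi)}\ge1-2q\tag{4}$$

for some finitely supported PMFs $\mu_1,\mu_2$ on $[0,1]$. The minimum sum rate is $2\kappa(q)$ and is attained at equal rates, where for any $\mathbb L$ with $\beta_{\mathbb L}=1-2q$,

$$\kappa(q)=\frac12-\frac12\int_0^\infty\log\frac{P_{\mathbb L}(a)}{P_{\mathbb L}(0)}\,\frac{da}{\sinh^2a}.\tag{5}$$

Moreover, with $\kappa_{\rm c}(q)=1-s(\sqrt{1-2q})$,

$$1-h(q)<\kappa(q)<\min\{\kappa_{\rm c}(q),\ \phi(1-2q)\}.\tag{6}$$

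Let $\mathrm{LP}_n(d)$ be the value of Delsarte's linear program for binary codes of length $n$ and distance $d$. Its exponent is $R_{\rm LP}(q)=\limsup_n\frac1n\log\mathrm{LP}_n(\lceil qn\rceil)$.

**Corollary 1.** For all $q\in(0,\frac12)$, we have $r_2(\frac12,q)=R_{\rm LP}(q)$.

**Theorem 3.** For $K\ge2$ independent uniform sources,

$$\phi(1-2q)-\sqrt{\frac{2\ln2}K}\ \le\ r_K(\tfrac12,q)\ \le\ \phi(1-2q).$$

For comparison we record the classical rates; at $p=\frac12$ compare [8]. Write $I_0=I(Z;Y)=h(p*q)-h(q)$ for the cut-set rate.

**Proposition 1.** We have $r_K^{\rm c}(\frac12,q)\to1-2q$ as $K\to\infty$. For two encoders,

$$2p\,[\kappa_{\rm c}(q)-1+h(q)]\le r_2^{\rm c}(p,q)-I_0\le\kappa_{\rm c}(q)-1+h(q).$$

In particular $r_2^{\rm c}(\frac12,q)=\kappa_{\rm c}(q)$.

The proof is in Appendix B. By (6), entanglement strictly lowers the sum rate for two independent sources at every noise level.

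**Corollary 2.** For every $p\in(0,\frac12]$,

$$0<2p\,[\kappa(q)-1+h(q)]\le r_2(p,q)-I_0\le\kappa(q)-1+h(q).$$

With $\beta=1-2q\to0$, we have $r_2(p,q)=O(\beta^2\log\frac1\beta)$, whereas $r_2^{\rm c}(p,q)\ge p\beta(1-\beta)/\ln2$. Hence $r_2^{\rm c}/r_2\to\infty$ for fixed $p$.

**Example 1.** Let $K=2$, $p=\frac12$ and $q=\frac12-\frac1\pi$. Taking $\mathbb L=\mathbb R$ shows that the optimal rate per encoder is exactly half a bit. The classical optimum is about $0.5277$. At $q=0.45$ the classical optimum is about $0.0734$, while $0.0253$ suffices with entanglement. For correlated sources with $p=0.25$ and $q=0.45$, entanglement and coset codes achieve $0.0235$ per encoder, and classical codes need more than $0.038$.

## IV. Proof of the Coding Theorem

We first prove Theorem 1(i). The achievable set is closed, so we may fix a sharing with bias $1-2q'$, where $q'\le q$. It suffices to synthesize noise $q'$ at rates $R_k\ge h(p*q')-H_k$. Indeed, $h(p*q')\le h(p*q)$, and Charles can add the remaining noise himself.

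The encoders hold $\Psi=\psi^{\otimes n}$. Common randomness supplies independent uniform matrices $G_k\in\mathbb F_2^{l_k\times n}$ for $0\le k\le K$, and uniform shifts $d_1,\dots,d_K\in\mathbb F_2^n$. Encoder $k$ uses the coset code

$$w_k(i)=aG_0\oplus mG_k\oplus d_k,\qquad i=(a,m)\in\mathbb F_2^{l_0}\times\mathbb F_2^{l_k}.$$

Its $L_k=2^{l_0+l_k}$ codewords are uniform and pairwise independent.

### A. Encoders and Binning

Let $\Pi_k^{e^n}=\bigotimes_t\Pi_k^{e_t}$. Given its codebook and its source sequence $x^n$, encoder $k$ considers the unnormalized vector

$$\widetilde\Psi=\sqrt{2^n/L_k}\ \sum_i|i\rangle\otimes\Pi_k^{x^n\oplus w_k(i)}\Psi.$$

It applies to its own system an isometry $V$ that minimizes $\|V\Psi-\widetilde\Psi\|$. It then measures the index $i_k=(a_k,m_k)$ and sends only the bin index $m_k$.

### B. Decoder Mapping

Put $W^n=\bigoplus_kw_k(i_k)$. From the messages and the common randomness, Charles knows the coset of the row space of $G_0$ that contains $W^n$. He outputs a word of least weight in this coset.

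### C. Analysis of Total Variation

We compare encoder $k$ with an *ideal encoder* that is allowed to choose its shift. The ideal encoder measures $\{\Pi_k^{e^n}\}$ and obtains $N_k^n$. It draws $i_k$ uniformly and sets $d_k$ so that $w_k(i_k)=x^n\oplus N_k^n$. Given $x^n$ and the matrices, both encoders are local operations with classical output $(d_k,i_k)$.

**Step 1: Error caused by covering.** Let $\tau_{e^n}$ be the marginal of $\Pi_k^{e^n}\Psi$ on the other encoders' systems. The marginals of $\Psi$ and $\widetilde\Psi$ on those systems are

$$\tau^{\otimes n}\qquad\text{and}\qquad\tilde\tau=\frac{2^n}{L_k}\sum_i\tau_{x^n\oplus w_k(i)}.$$

Uhlmann's theorem and the Powers–Størmer inequality give

$$\|V\Psi-\widetilde\Psi\|^2\le\big\|\sqrt{\tau^{\otimes n}}-\sqrt{\tilde\tau}\big\|_2^2\le\|\tau^{\otimes n}-\tilde\tau\|_1.$$

By (2) and Lemma 1, the right side has mean at most $\delta_n$ for every $x^n$, provided that

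$$l_0+l_k\ge n(1-H_k+\eta).\tag{7}$$

An outcome $(d_k,i_k)$ of the ideal encoder leaves the other systems in the unnormalized state $L_k^{-1}\tau_{x^n\oplus w_k(i_k)}$. This is exactly what results from drawing $d_k$ uniformly and measuring the index register of $\widetilde\Psi$. So the outputs of the two encoders, taken jointly with the matrices and the other systems, differ in trace norm by at most

$$\mathbb E\big[(1+\|\widetilde\Psi\|)\,\|V\Psi-\widetilde\Psi\|\big]\le2\sqrt{\delta_n}.$$

Here we used Cauchy–Schwarz and $\mathbb E\|\widetilde\Psi\|^2=1$.

**Step 2: Replacing all encoders.** Operations of different encoders commute, and later operations cannot increase trace distance. We may thus replace the encoders by ideal ones, one at a time, at a total cost of $o(1)$.

**Step 3: Error caused by binning.** With ideal encoders, $W^n=Z^n\oplus N_1^n\oplus\cdots\oplus N_K^n$. Hence $(\underline X^n,W^n)$ has exactly the target law for noise $q'$, and it is independent of $G_0$.

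Let $u=p*q'$. If $u=\frac12$, take $l_0=0$, so that Charles recovers $W^n$. Otherwise take $0<\eta'<\frac12-u$. Since $aG_0$ is uniform for $a\ne0$, he fails with probability at most

$$\mathbb P\{\operatorname{wt}(W^n)>n(u+\eta')\}+2^{l_0-n+nh(u+\eta')}.$$

This vanishes for small $\eta'$, provided that

$$l_0\le n(1-h(u)-\eta).\tag{8}$$

### D. Rate Constraints

For small $\eta>0$, take $l_0=\lfloor n(1-h(u)-\eta)\rfloor$ if $u<\frac12$, and take $l_k=\lceil n(R_k+3\eta)\rceil$. Then (8) holds when it is needed, and (7) holds for large $n$. Letting $\eta\to0$ proves (i).

### E. Converse

Take a sequence of codes achieving $(R_1,\dots,R_K)$. Purify the shared state and give the purifying system to Charles. Refine his POVMs into rank-one POVMs, and call his full outcome $U$. Now $\bar A_k$ includes $C$.

Generate the sources with IID variables $J_t$ as follows. With probability $2p$, set $J_t=*$ and draw $\underline X_t$ uniformly from $\mathbb F_2^K$. Otherwise draw $\underline X_t$ uniformly among the words of even parity and set $J_t=\underline X_t$. Given $J^n$, the $K$ source sequences are independent. The joint law of $(J^n,\underline X^n,Y^n)$ is within $o(1)$ of its target, because $J^n-\underline X^n-Y^n$ is a Markov chain.

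**Step 1: A bound on each rate.** Consider the moment when only encoder $k$ has measured. Let $X_{\sim k}^n$ denote the other sources. The system $\bar A_k$ alone is independent of $(J^n,\underline X^n)$, so

$$\begin{aligned}\log\Theta_k&\ge I(J^nX_k^n;M_k|X_{\sim k}^n\bar A_k)=I(J^nX_k^n;M_k\bar A_k|X_{\sim k}^n)\\&=I(J^n;M_k\bar A_k|X_{\sim k}^n)+I(X_k^n;M_k\bar A_k|J^n).\end{aligned}$$

The output $Y^n$ is obtained by processing $(M_k,\bar A_k,X_{\sim k}^n)$. The first term is therefore at least

$$\sum_tI(J_t;Y_t|X_{\sim k,t})=n\big[h(p*q)-2p-(1-2p)h(q)-o(1)\big].$$

By subadditivity, the second term is at least $2pn(1-H_k')$, where

$$H_k'=\frac1n\sum_tH(X_{kt}|M_k\bar A_kJ^n,\ J_t=*).$$

Thus

$$R_k\ge h(p*q)-(1-2p)h(q)-2pH_k'-o(1).\tag{9}$$

**Step 2: Extracting a sharing.** Draw $t$ uniformly, and draw $J^n$ conditioned on $J_t=*$. Encoder $k$ prepares $\sum_{x^n}\sqrt{p(x^n|J^n)}\,|x^n\rangle$ in a new register $F_k$. If $\{E_m^{x^n}\}$ are its POVMs, it performs on $F_kA_k$ the measurement with Kraus operators

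$$\sum_{x^n}|x^n\rangle\langle x^n|\otimes\sqrt{E_m^{x^n}}.$$

Charles then measures as the code prescribes. The Kraus operators are block diagonal in $x^n$, so reading the registers $F_k$ afterwards reproduces the statistics of the code.

Conditioned on $v=(t,J^n,M_1,\dots,M_K,U)$, the systems $F_kA_k$ are jointly in a pure state. Let $T_k$ be the observable $(-1)^{x_{kt}}$ on $F_k$, and multiply $T_1$ by the known sign $(-1)^{Y_t}$. Mix these sharings over $v$. The bias of the mixture is

$$\frac1n\sum_t\mathbb E\big[(-1)^{Z_t\oplus Y_t}\,\big|\,J_t=*\big]=1-2q+o(1).$$

By (2), its private entropies are $H_k=H(X_{kt}\,|\,v,(F_jA_j)_{j\ne k})$. The conditioning systems here are produced from $(t,J^n,M_k,\bar A_k)$ by a channel. Hence $H_k\ge H_k'$, and (9) holds with $H_k$ in place of $H_k'$.

Since $q>0$, mixing in a weight $o(1)$ of the trivial sharing with bias $1$ restores $\beta\ge1-2q$. A subsequential limit of the private entropies proves (ii). ∎

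*Remark 1.* For a classical code we may let $U$ include the common randomness. Every conditional state in Step 2 is then a product state.

*Remark 2.* For $p=\frac12$, the converse uses only the average of $\mathbb P\{Y_t\ne Z_t\}$. So for independent uniform sources, Theorems 1–3 also hold for lossy computation of the parity under Hamming distortion $q$.

## V. Evaluation of the Rate Constraints

### A. Proof of Theorem 2

Take a two-party sharing. After padding the smaller space, write $\psi=\sum_i\sqrt{\lambda_i}|ii\rangle$, and let $\mu_k=\mu_{\rho_k,T_k}$. We have $\sqrt{\lambda_i\lambda_j}=\frac{\lambda_i+\lambda_j}2\sqrt{1-\xi_{ij}^2}$. Applying Cauchy–Schwarz to the pairs with each given value of $|\xi_{ij}|$ yields

$$\beta=\sum_{i,j}\sqrt{\lambda_i\lambda_j}\,(T_1)_{ij}(T_2)_{ij}\le\sum_\xi\sqrt{(1-\xi^2)\mu_1(\xi)\mu_2(\xi)}.\tag{10}$$

Lemma 2(b) gives $H_k\le\mathcal F(\mu_k)$.

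Conversely, given $\mu_1,\mu_2$ on points $\xi_1,\dots,\xi_N$, take

$$\psi=\bigotimes_{j=1}^N\Big(\sqrt{\tfrac{1+\xi_j}2}\,|00\rangle+\sqrt{\tfrac{1-\xi_j}2}\,|11\rangle\Big),\qquad T_k=T_{\mu_k}.$$

Here $\langle\psi|\gamma_i\otimes\gamma_j|\psi\rangle$ equals $\sqrt{1-\xi_j^2}$ if $i=j$ and vanishes otherwise. So (10) is an equality, and $H_k=\mathcal F(\mu_k)$ by Lemma 2(a). Theorem 1 now gives the region (4).

For the sum rate, let $\mu_{\mathbb L}$ be the law of $|\tanh b|$ when $b\in\mathbb L$ is drawn with weight proportional to $\operatorname{sech}b$. Then $B(\mu_{\mathbb L})=\beta_{\mathbb L}=1-2q$.

**Proposition 2.** The right side of (5) equals $1-\mathcal F(\mu_{\mathbb L})$. Moreover, there is $c>0$ such that every finitely supported $\mu$ satisfies

$$\mathcal F(\mu)+cB(\mu)<\mathcal F(\mu_{\mathbb L})+cB(\mu_{\mathbb L}).\tag{11}$$

The proof is in Appendix B.

By the AM–GM inequality, (4) implies $B(\mu_1)+B(\mu_2)\ge2(1-2q)$. Adding (11) for $\mu_1$ and $\mu_2$ gives $R_1+R_2\ge2\kappa(q)$.

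To attain this, let $\mu^{(N)}$ be obtained from $\mu_{\mathbb L}$ by rounding $\xi$ down to a multiple of $1/N$. Then $B(\mu^{(N)})>1-2q$ and $\mathcal F(\mu^{(N)})\to\mathcal F(\mu_{\mathbb L})$. Take $\mu_1=\mu_2=\mu^{(N)}$.

The upper bounds in (6) follow from (11) applied to the two measures in (3), with $y=\sqrt{1-\xi^2}=1-2q$. For the lower bound, put $y=\int(1-\xi^2)\,d\mu_{\mathbb L}$. Then $y>(1-2q)^2$, because $\mu_{\mathbb L}$ is not a point mass. Since $1/(1-u^2\xi^2)$ is convex in $\xi^2$,

$$\mathcal F(\mu_{\mathbb L})\le\mathcal F\big(y\delta_0+(1-y)\delta_1\big)=s(\sqrt y)<h(q).\qquad∎$$

### B. Proofs of the Corollaries

Suppose $\operatorname{tr}\rho T=0$, and put $\rho^\pm=\rho^{1/2}(I\pm T)\rho^{1/2}$. These are states with average $\rho$. The nonzero spectra of $\rho^\pm/2$ are those of the two blocks of $\mathcal E_T\rho$. Hence their Holevo information is

$$\chi=\tfrac12D(\rho^+\|\rho)+\tfrac12D(\rho^-\|\rho)=1-\Delta(\rho,T).\tag{12}$$

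*Proof of Corollary 1.* For a binary-input channel with output states $\omega_0,\omega_1$, the pretty good measurement has error

$$p_e=\operatorname{tr}\big[\omega_0(\omega_0+\omega_1)^{-1/2}\omega_1(\omega_0+\omega_1)^{-1/2}\big].$$

We use the following result of Salmon: $R_{\rm LP}(q)$ is the infimum of the uniform-input Holevo information over finite-dimensional output-symmetric channels with $p_e<q$. That no channel does better is in [18, Sec. 4.1]. That the value is approached is in [19, proof of Thm. 5.6].

Any such channel can be written as $\rho^{1/2}(I\pm T)\rho^{1/2}$ with $T$ a Hermitian contraction. Replace $\rho$ by $\rho\oplus0$ and dilate $T$ to an observable. This does not change the channel, and

$$1-2p_e=\operatorname{tr}\big(T\rho^{1/2}T\rho^{1/2}\big)=B(\mu_{\rho,T}).$$

So (12), Lemma 2(b) and (11) give $\chi\ge\kappa(q)$ whenever $p_e<q$. The Gaussian pairs of $\mu^{(N)}$ give channels with $p_e<q$ and $\chi\to\kappa(q)$. They are output-symmetric, since conjugating every qubit by $\sigma_3$ exchanges the two outputs. The infimum is therefore $\kappa(q)$. ∎

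*Proof of Corollary 2.* By Theorems 1 and 2, the maximum of $(H_1+H_2)/2$ on $\mathcal H_2(q)$ is $1-\kappa(q)$. Substituting this into Theorem 1 and using (6) gives the displayed bounds. They imply $r_2\le\kappa(q)\le\phi(\beta)=O(\beta^2\log\frac1\beta)$. On the classical side, (1) gives

$$\kappa_{\rm c}(q)-1+h(q)=s(\beta)-s(\sqrt\beta)\ge\frac{\beta-\beta^2}{2\ln2},$$

and Proposition 1 applies. ∎

### C. Proof of Theorem 3

For the upper bound, take

$$\psi=\sqrt{1-\theta}\,|0\cdots0\rangle+\sqrt\theta\,|1\cdots1\rangle,\qquad T_k=\sigma_1,\qquad2\sqrt{\theta(1-\theta)}=1-2q.$$

The bias is $1-2q$, and $1-H_k=h(\theta)=\phi(1-2q)$.

For the lower bound we adapt the sequential measurement argument of Brandão, Piani and Horodecki [22]. Fix a sharing with bias $\beta\ge1-2q$. Encode a uniform bit $U$ in the state $(T_1\otimes\cdots\otimes T_K)^U\psi$. The two states have inner product $\beta$, and $I(U;A_k)=\Delta(\rho_k,T_k)=H_k$.

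We measure $A_1,A_2,\dots$ in turn, with outcomes $W_1,W_2,\dots$. Given $W^{k-1}$, let $(\pi_0,\pi_1)$ be the posterior of $U$. Let $d$ be half the trace norm of the difference between the two conditional states of $A_k$. Choose a measurement of $A_k$ whose two outcome laws are at total variation $d$, and put $\zeta_k=2\sqrt{\pi_0\pi_1}\,d$.

Pinsker's inequality gives $I(U;W_k|W^{k-1})\ge\mathbb E\zeta_k^2/(2\ln2)$. By the chain rule, $\sum_k\mathbb E\zeta_k^2\le2\ln2$.

Audenaert [23] proved that the Holevo information of two states at trace distance $d$, with prior $(\pi_0,\pi_1)$, is at most $h(\pi_0)\,d$. Since $h(\pi_0)=\phi(2\sqrt{\pi_0\pi_1})\le2\sqrt{\pi_0\pi_1}$, we get $I(U;A_k|W^{k-1})\le\mathbb E\zeta_k$.

Finally, $\mathbb E[2\sqrt{\pi_0\pi_1}]$ is the Bhattacharyya coefficient of the two conditional laws of $W^{k-1}$. It is at least $\beta$ by monotonicity of fidelity. Convexity of $\phi$ then gives $I(U;W^{k-1})\le1-\phi(\beta)$. Therefore

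$$\frac1K\sum_kH_k\le\frac1K\sum_k\big[I(U;W^{k-1})+I(U;A_k|W^{k-1})\big]\le1-\phi(1-2q)+\sqrt{\frac{2\ln2}K}.$$

Theorem 1 completes the proof. ∎

## Appendix A. Proof of Lemmas

### A. Proof of Lemma 1

Let $\delta=\eta/4$. Let $\Pi$ be a typical projector of $\tau^{\otimes n}$, with rank at most $2^{n(S(E)+\delta)}$ and $\operatorname{tr}\Pi\tau^{\otimes n}\to1$. Obtain $\tau'_{e^n}$ from $\tau_{e^n}$ by deleting the eigenvalues above $2^{-n(S(NE)-\delta)}$ and then compressing by $\Pi$.

The law of large numbers and the gentle measurement lemma give $\sum_{e^n}\|\tau_{e^n}-\tau'_{e^n}\|_1\to0$. Replacing $\tau_{e^n}$ by $\tau'_{e^n}$, in both the random sum and its mean, thus changes the expected distance by $o(1)$. By Cauchy–Schwarz and pairwise independence, the remaining expected distance is at most

$$\Big(\operatorname{rank}\Pi\cdot\frac{2^n}L\sum_{e^n}\operatorname{tr}\big[(\tau'_{e^n})^2\big]\Big)^{1/2}\le\Big(\frac{2^{n(1-H(N|E)+2\delta)}}L\Big)^{1/2}\le2^{-n\eta/4}.\qquad∎$$

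### B. Proof of Lemma 2(a)

Let $\tilde\gamma_j$ be $\gamma_j$ with $\sigma_1$ replaced by $\sigma_2$. The $2N$ operators $(c_a)=(\gamma_1,\tilde\gamma_1,\dots,\gamma_N,\tilde\gamma_N)$ are anticommuting observables. A state is *Gaussian* if all linear combinations $f_1,\dots,f_r$ of them obey Wick's formula

$$\operatorname{tr}(\rho f_1\cdots f_r)=\sum_{\text{pairings }\pi}\operatorname{sgn}(\pi)\prod_{\{a<b\}\in\pi}\operatorname{tr}(\rho f_af_b),\tag{13}$$

where the sum is empty for odd $r$. We use three standard facts [24]:

- It suffices to check (13) on products of distinct elements of one orthonormal basis of the real span of the $c_a$.
- The state $\rho_G$ is Gaussian.
- If the Hermitian matrix $\Gamma_{ab}=\frac12\operatorname{tr}\rho[c_a,c_b]$ of a Gaussian state has eigenvalues $\pm\eta_1,\dots,\pm\eta_N$, then the state has entropy $\sum_js(\eta_j)$.

By (1), this entropy equals

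$$N+\frac12\int_0^1\log\det(I-u\Gamma)\frac{du}{u^2}.\tag{14}$$

For $\rho_G$, the matrix $\Gamma$ has diagonal blocks $\begin{pmatrix}0&i\xi_j\\-i\xi_j&0\end{pmatrix}$.

Write $T_\mu=\sum_ae_ac_a$, and extend the unit vector $e$ to an orthonormal basis. An even product of distinct basis elements anticommutes with $T_\mu$ if it contains $T_\mu$, and commutes with it otherwise. So $\mathcal E_{T_\mu}$ erases exactly the even moments that contain $T_\mu$, while odd moments remain zero. It follows that $\mathcal E_{T_\mu}\rho_G$ is Gaussian, with matrix $\Gamma'=(I-ee^{\mathsf T})\Gamma(I-ee^{\mathsf T})$. By Cramer's rule,

$$\frac{\det(I-u\Gamma')}{\det(I-u\Gamma)}=e^{\mathsf T}(I-u\Gamma)^{-1}e=\sum_j\frac{\mu(\xi_j)}{1-u^2\xi_j^2}.$$

Subtracting the two instances of (14) proves the claim. ∎

### C. Proof of Lemma 2(b)

We rotate many copies and pass to a central limit. Wolf, Giedke and Cirac used this strategy for bosonic states [25]. The limit theorem for anticommuting variables goes back to Hudson [26], and we prove the case that we need.

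We may assume $\rho>0$. Indeed, under the replacement $\rho\mapsto(1-\eta)\rho+\eta I/\operatorname{tr}I$, both $\Delta$ and the spectral law converge as $\eta\to0$, and $\mathcal F$ is weakly continuous. Put $\mu=\mu_{\rho,T}$, and build the Gaussian pair on its support. This support lies in $[0,1)$, so $\rho_G>0$.

**Step 1: Rotation does not decrease $\Delta$.** Let $n$ be a power of two. Adjoin $n$ qubits to $n$ copies of the system, and define

$$\rho_n=\rho^{\otimes n}\otimes2^{-n}I,\qquad U_j=T^{(j)}\otimes\gamma_j,\qquad\widehat T_n=\frac1{\sqrt n}\sum_{j=1}^nU_j,$$

where $T^{(j)}$ acts on copy $j$. The $U_j$ are anticommuting observables. So are their combinations $U_j'$ with coefficients given by the rows of a normalized Hadamard matrix.

The maps $\mathcal E_{U_j}$ are commuting orthogonal projections in the Hilbert–Schmidt inner product. Their product projects onto the operators that commute with the span of the $U_j$. The $U_j'$ have the same span, so with $\mathcal E_j'=\mathcal E_{U_j'}$,

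$$\mathcal E_1'\cdots\mathcal E_n'\rho_n=\mathcal E_{U_1}\cdots\mathcal E_{U_n}\rho_n=(\mathcal E_T\rho)^{\otimes n}\otimes2^{-n}I.$$

Write $\mathcal E'_{<j}=\mathcal E'_1\cdots\mathcal E'_{j-1}$. Telescoping the entropy and applying data processing gives

$$n\Delta(\rho,T)=\sum_jD\big(\mathcal E_{<j}'\rho_n\,\big\|\,\mathcal E_{<j}'\mathcal E_j'\rho_n\big)\le\sum_j\Delta(\rho_n,U_j').$$

Conjugating the $i$th added qubit by $\sigma_3$ fixes $\rho_n$ and changes the sign of $U_i$ alone. Every term on the right therefore equals $\Delta(\rho_n,\widehat T_n)$, and

$$\Delta(\rho,T)\le\Delta(\rho_n,\widehat T_n).\tag{15}$$

**Step 2: Convergence of moments.** Decompose $T=\sum_\xi T[\xi]$, where $T[\xi]$ keeps the entries with $\xi_{ij}=\xi$. Let $\tilde\mu$ be the symmetric PMF on $(-1,1)$ whose image under $\xi\mapsto|\xi|$ is $\mu$. Directly from the definitions, $T[\xi]^*=T[-\xi]$ and

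$$\rho^{-1/2}T[\xi]\rho^{1/2}=\sqrt{\tfrac{1-\xi}{1+\xi}}\,T[\xi],\qquad\operatorname{tr}\big(\rho T[\xi]T[\xi']\big)=(1+\xi)\tilde\mu(\xi)\mathbf 1_{\{\xi'=-\xi\}}.\tag{16}$$

The components of $\widehat T_n$ relative to $\rho_n$ are $\widehat T_n[\xi]=n^{-1/2}\sum_jT[\xi]^{(j)}\otimes\gamma_j$.

Expand the expectation under $\rho_n$ of a product of $r$ such components. The trace of $\gamma_{j_1}\cdots\gamma_{j_r}$ vanishes unless every index occurs an even number of times. Terms in which some index occurs at least four times contribute $O(1/n)$ in total. In the remaining terms the indices form a pairing, and the normalized trace is its sign. The expectation therefore tends to the right side of (13), with the two-point function (16).

The components of $T_\mu$ are $\sqrt{\mu(\xi_j)}(\gamma_j\pm i\tilde\gamma_j)/2$ when $\xi_j>0$, and $\sqrt{\mu(0)}\,\gamma_j$ when $\xi_j=0$. They satisfy (13) exactly, with the same two-point function. Thus every noncommutative polynomial $f$ satisfies

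$$\operatorname{tr}\rho_nf(\widehat T_n[\cdot])\longrightarrow\operatorname{tr}\rho_Gf(T_\mu[\cdot]).\tag{17}$$

Both $\widehat T_n$ and $T_\mu$ have mean zero, so $\rho_n^\pm$ and $\rho_G^\pm$ are defined as in (12). By (16),

$$\rho_n^\pm=\rho_n\Big(I\pm\sum_\xi\sqrt{\tfrac{1-\xi}{1+\xi}}\,\widehat T_n[\xi]\Big),$$

and likewise for $\rho_G^\pm$. Hence (17) also holds with $\rho_n^\pm,\rho_G^\pm$ in place of $\rho_n,\rho_G$.

**Step 3: From moments to entropy.** We use Kosaki's variational formula [27]. For states $\omega$ and $\nu>0$, and for $z>0$, let

$$g_z(\omega,\nu)=\min_M\Big\{\operatorname{tr}\omega(I-M)^*(I-M)+z^{-1}\operatorname{tr}\nu MM^*\Big\}.$$

Minimizing entry by entry in eigenbases $|a\rangle$ of $\omega$ and $|b\rangle$ of $\nu$ gives

$$g_z=\sum_{a,b}|\langle a|b\rangle|^2\frac{\omega_a\nu_b}{z\omega_a+\nu_b}.$$

The minimizer solves $\nu M+zM\omega=z\omega$. Integration yields

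$$(\ln2)\,D(\omega\|\nu)=\int_0^\infty\Big(\frac1{1+z}-g_z(\omega,\nu)\Big)\frac{dz}z.\tag{18}$$

The integrand is nonnegative, as one sees by taking $M=\frac z{1+z}I$.

Let $\mathcal A$ be the unital algebra generated by the components of $T_\mu$. Whenever $\xi_j>0$, it contains $-i\gamma_j\tilde\gamma_j$, which is $\sigma_3$ on qubit $j$. So it contains $\rho_G$ and $\rho_G^\pm$. The linear map $M\mapsto\rho_GM+zM\rho_G^\pm$ is injective and preserves $\mathcal A$, so it is a bijection of $\mathcal A$. The minimizer for $g_z(\rho_G^\pm,\rho_G)$ is therefore a polynomial in the components of $T_\mu$.

Use the same polynomial in the components of $\widehat T_n$ as a trial operator. By Step 2, for every $z>0$,

$$\limsup_ng_z(\rho_n^\pm,\rho_n)\le g_z(\rho_G^\pm,\rho_G).$$

Fatou's lemma in (18) gives $\liminf_nD(\rho_n^\pm\|\rho_n)\ge D(\rho_G^\pm\|\rho_G)$. Combining this with (15), (12) and part (a),

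$$\Delta(\rho,T)\le\limsup_n\Delta(\rho_n,\widehat T_n)\le\Delta(\rho_G,T_\mu)=\mathcal F(\mu).\qquad∎$$

## Appendix B. Proof of Propositions

### A. Proof of Proposition 1

A product sharing with $\beta_k=\langle T_k\rangle$ has $H_k=s(\beta_k)$ and bias $\prod_k\beta_k$. Put $y=|\prod_k\beta_k|$. Concavity of $s$ and the AM–GM inequality give $\frac1K\sum_kH_k\le s(y^{1/K})$. By Remark 1, the converse for classical codes involves only mixtures of product sharings, with $\mathbb Ey\ge1-2q$.

For $K=2$, concavity of $s(\sqrt y)$ gives $(H_1+H_2)/2\le1-\kappa_{\rm c}(q)$. Substituting into (9) gives the lower bound. For the upper bound, use the scheme of Section IV with the product sharing $\beta_1=\beta_2=\sqrt{1-2q}$, which needs no entanglement.

For any $\eta>0$ and all large $K$, we have $s(y^{1/K})\le1-y+\eta$ on $[0,1]$. This is clear for $y\le\eta$, and it holds for $y\ge\eta$ once $s(\eta^{1/K})\le\eta$. Hence $r_K^{\rm c}(\frac12,q)\ge1-2q-\eta$.

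To achieve $1-2q$, let common randomness select each position independently with probability $1-2q$. The encoders send their selected bits. Charles outputs the parity at those positions and a fair coin elsewhere. ∎

### B. Proof of Proposition 2

Substitute $u=\tanh a$ and $\xi=\tanh b$, so that $du/u^2=da/\sinh^2a$ and $\sqrt{1-\xi^2}=\operatorname{sech}b$. Write $P=P_{\mathbb L}$ and

$$m_\mu(a)=\int\frac{\mu(d\xi)}{1-u^2\xi^2},\qquad k(a,b)=\frac{\operatorname{sech}(a+b)+\operatorname{sech}(a-b)}2.$$

The identity $\cosh(a+b)\cosh(a-b)=\cosh^2b+\sinh^2a$ gives

$$\frac1{1-u^2\xi^2}=\cosh a\,\cosh b\;k(a,b)=\cosh^2a-\sinh^2a\,\cosh a\,\operatorname{sech}b\;k(a,b).\tag{19}$$

The last expression is valid also at $\xi=1$, where $\operatorname{sech}b=0$.

Since $\mathbb L=-\mathbb L$, the first equality in (19) gives

$$m_{\mu_{\mathbb L}}(a)=\cosh a\,\frac{P(a)}{P(0)}.\tag{20}$$

As $m_{\delta_1}(a)=\cosh^2a$ and $\mathcal F(\delta_1)=1$, the factor $\cosh a$ contributes $\frac12$ to $\mathcal F(\mu_{\mathbb L})$. This proves the first claim.

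Next apply $\ln y\le y-1$ to the ratio $m_\mu/m_{\mu_{\mathbb L}}$, and use the last expression in (19). We obtain

$$2\ln2\,\big[\mathcal F(\mu)-\mathcal F(\mu_{\mathbb L})\big]<\int_0^\infty\frac{m_\mu-m_{\mu_{\mathbb L}}}{m_{\mu_{\mathbb L}}}\frac{da}{\sinh^2a}=\int g(b)\operatorname{sech}b\;d(\mu_{\mathbb L}-\mu),\tag{21}$$

where

$$g(b)=P(0)\int_0^\infty\frac{k(a,b)}{P(a)}\,da=\frac{P(0)}2\int_{\mathbb R}\frac{\operatorname{sech}(a-b)}{P(a)}\,da.$$

The function $P$ is positive, continuous and periodic. So $g$ is bounded, which justifies the exchange of integrals.

The inequality in (21) is strict. Indeed, a finitely supported $\mu$ has $m_\mu$ either bounded or of order $\cosh^2a$, whereas (20) is of order $\cosh a$.

It remains to show that $g$ attains its minimum at every point of $\mathbb L$. If $\mathbb L=\mathbb R$, then $g\equiv\pi/2$. Otherwise fix $b_0\in\mathbb L$ and fold the integral onto one period:

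$$g(b)=\frac{P(0)}2\int_0^\ell\frac{P(a-b+b_0)}{P(a)}\,da.$$

The logarithm of the integrand has mean zero. By Jensen's inequality, $g(b)\ge\ell P(0)/2$, with equality for $b\in\mathbb L$.

Let $g_*>0$ be the minimum of $g$. The right side of (21) is then at most $g_*[B(\mu_{\mathbb L})-B(\mu)]$. This is (11) with $c=g_*/(2\ln2)$. ∎
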